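# The Smoothed Complexity of the Quantile Regression Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile regression fits one linear model for every level $\tau\in(0,1)$. The fit changes only at finitely many breakpoints, and their number determines the cost of computing all the fits. For $n$ samples from a linear model in fixed dimension, this number is known to be $O_P(n\log n)$. That leaves open what happens when the dimension $p$ grows or the data follow no model. We prove that for arbitrary normalized data perturbed by Gaussian noise of size $\sigma$, the expected number of breakpoints is $\tilde O(n\sqrt p/\sigma)$. We also construct data for which it is $\tilde\Omega(p\sqrt n/\sigma)$. In particular, the smoothed complexity is $\tilde\Theta(n^{3/2}/\sigma)$ when $p$ is a small constant fraction of $n$, for all $\sigma$ between $\exp(-cn^{1/3})$ and $1/\log n$.

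## 1 Introduction

Several learning methods can be solved for all values of a tuning parameter by following a piecewise linear path. These algorithms are fast in practice, although the paths of the support vector machine [7] and the Lasso [12] can have exponentially many pieces. For the Lasso, smoothed analysis explains the discrepancy [11, 14]. Those results concern the squared loss and do not cover estimators whose loss is piecewise linear.

**Quantile regression.** The basic estimator of this kind is due to Koenker and Bassett [9]. Given points $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, it solves
$$\Phi(\tau)=\min_{b\in\mathbb R,\ \beta\in\mathbb R^p}\ \sum_{i=1}^n\rho_\tau\big(y_i-b-\langle x_i,\beta\rangle\big),\qquad \rho_\tau(r)=\tau r+\max(-r,0).$$
The solutions for all $\tau$ form the *quantile regression process*, which estimates the whole conditional distribution of the response. The standard algorithm [10] computes it with one simplex pivot for each *breakpoint*, a level at which the solution changes.

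**How many breakpoints are there?** The trivial bound is $\binom n{p+1}$. Portnoy [13] proved the bound $O_P(n\log n)$ for fixed $p$, under distributional assumptions. We ask the following question.

> *Does the process have polynomially many breakpoints in every dimension, as soon as the data carry a little noise? If so, what is the right polynomial?*

We show that it does, and that the best bound of the form $n^ap^b\sigma^{-c}$ is $n\sqrt p/\sigma$, up to logarithms. We know of no earlier polynomial smoothed bound for this process.

**Implications of the bounds.**

- **Exact computation.** A pivot costs $O(np)$ arithmetic operations. From one initial fit, the whole process is therefore computed in expected time $\tilde O(n^2p^{3/2}/\sigma)$.
- **Gaussian data in every dimension.** Whitening the features, adding an affine function of $x$ to $y$, and rescaling $y$ do not change the breakpoints. So every nondegenerate jointly Gaussian model has $\tilde O(n\sqrt p)$ expected breakpoints.
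- **Near-linear growth can fail.** In high dimension, $\tilde\Omega(n^{3/2})$ breakpoints can survive noise of size $1/\log n$.

### 1.1 Our Contributions

**An upper bound for all data.** We bound the expected number of breakpoints by $O(n\sqrt p\,\log^{5/4}(n)/\sigma)$. The bound covers the whole interval $(0,1)$, and the intercept is not perturbed.

**A lower bound.** We construct data with $\Omega\big(p\sqrt n/(\sigma\log(n/\sigma))\big)$ expected breakpoints. Thus the exponent of $1/\sigma$ is exactly one, and the bounds match up to logarithms when $p$ is proportional to $n$. For $n\gg p$ they differ by a factor $\sqrt{n/p}$, which we do not close.

### 1.2 Related Work

For the Lasso path, Li and Singer [11] proved a bound of $O(n^{1.1}(p/\sigma)^6)$ that holds with constant probability. Sharma [14] proved $\tilde O(np^{5/2}/\sigma^2)$ in expectation.

The closest techniques come from the shadow-vertex method for parametric linear programs. For Gaussian constraints in dimension $p$, Borgwardt [5] found that the number of pivots scales as $p^{3/2}$, up to logarithms. In the smoothed model of Spielman and Teng [15] with fixed objectives, the known upper bounds have leading terms $\tilde O(p^2\sigma^{-2})$ [6] and $\tilde O(p^{13/4}\sigma^{-3/2})$ [8]. The lower bound of [8] scales as $\sigma^{-1/2}$. Bach and Huiberts [2] obtain an upper bound scaling as $\sigma^{-1/2}$ when one objective is random. These results perturb every constraint. They do not apply to quantile regression, whose dual has $2n$ unperturbed box constraints.

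We borrow two ideas from this literature. The first, from [8, 2], is to charge the product of a primal and a dual margin to the curvature of a planar convex function. The second is to build hard instances by repeated folding [4, 8]. Our folding weights are those of the sawtooth expansion of $x^2$ in [17].

## 2 Defining the Model: Breakpoints of Perturbed Data

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change between lines. The data matrix is $Z=[X\ y]$. We put $\tilde X=[\mathbf 1\ X]$ and write $\tilde X_I$ for its rows in $I$. The mean feature vector is $\bar x$, and $P$ is the orthogonal projection onto $\mathbf 1^\perp$. Finally, $L=\log n$ and $d=d(\tau)=\min(\tau,1-\tau)$.

**Definition 2.1 (Smoothed number of breakpoints).** Let $p\ge1$, $n\ge p+2$ and $\sigma\in(0,1]$.

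1. An adversary chooses $Z^\circ\in\mathbb R^{n\times(p+1)}$ with $\|Z^\circ\|\le\sqrt n$.
2. The learner receives $Z=Z^\circ+\sigma G$, where $G$ has independent standard Gaussian entries. We call its last column $g_y$.
3. $N$ is the number of points of $(0,1)$ at which the concave piecewise linear function $\Phi$ changes slope.

We define $\mathcal N(n,p,\sigma)=\sup_{Z^\circ}\mathbb E N$.

**Why this normalization?** It says that the unperturbed data have second moment at most one in every direction, so $\sigma$ is a relative noise level. It is the spectral normalization of [11], applied to features and responses together.

**Optimality conditions.** A fit with residual vector $r$ is optimal at $\tau$ if and only if some $a\in[0,1]^n$ satisfies
$$\tilde X^\top a=\tau\tilde X^\top\mathbf 1,\qquad a_i=1\text{ if }r_i<0,\qquad a_i=0\text{ if }r_i>0.\tag{1}$$
Put $u=\tau\mathbf 1-a=-Pa$. Then $\tilde X^\top u=0$ and $u_i\in[\tau-1,\tau]$, so
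$$d\,|r|_1\le\Phi(\tau)=\langle u,y\rangle\le|u||y|,\qquad |u|^2\le|u|_1\le2nd.\tag{2}$$

A *cell* is a pair $B=(I,K)$ of disjoint index sets with $|I|=p+1$. It is *realized* if the hyperplane through the points of $I$ has the points of $K$ strictly below it and the remaining points strictly above. Set $a=1$ on $K$ and $a=0$ outside $I\cup K$. The equation in (1) then determines an affine function $a_I(\tau)$. The *interval* of $B$ is $\{\tau\in(0,1):a_I(\tau)\in[0,1]^I\}$. It depends on $X$ but not on $y$.

**Lemma 2.2.** Almost surely the following hold.

1. The $N+1$ linear pieces of $\Phi$ correspond bijectively to the realized cells whose intervals have positive length. No other hyperplane through $p+1$ data points is ever optimal.
2. At a breakpoint, exactly one index $i\in I$ of the preceding cell has $a_i\in\{0,1\}$. Call $s=|a_i'(\tau)|$ the *speed* of the breakpoint. The slope of $\Phi$ drops by $\Delta=s|r_i^+|$, where $r_i^+\neq0$ is the residual of point $i$ on the next piece.
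3. Every breakpoint has $d\ge1/n$.

All lemmas are proved in Appendix B.

## 3 Bounding the Smoothed Number of Breakpoints

**Theorem 3.1.** There are absolute constants $c,C>0$ such that, for all $p\ge1$, $n\ge p+2$ and $\sigma\in(0,1]$,
$$\mathcal N(n,p,\sigma)\le C\,\frac{n\sqrt p\,\log^{5/4}n}{\sigma}.$$
If $n\ge Cp$, $p\ge C\log^3(n/\sigma)$ and $\sigma\le1/\log n$, then also
$$\mathcal N(n,p,\sigma)\ge c\,\frac{p\sqrt n}{\sigma\log(n/\sigma)}.$$

Every piece has length at most $(p+1)/n$, because $n\tau-|K|=\sum_{i\in I}a_i$. So any valid bound $\tilde O(n^ap^b\sigma^{-c})$ has $a\ge1$. The lower bound forces $a+b\ge3/2$ and $c\ge1$. Hence no bound of this form improves on ours.

**The main idea behind the proof.** At a breakpoint, the slope drops by a speed times a residual. Noise in the responses keeps the nonzero residuals away from zero on a constant fraction of the pieces. Noise in the features keeps $a_I$ from lingering near the boundary of its cube, so few breakpoints are slow. Concavity limits the total drop in slope, and the upper bound follows.

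For the lower bound, we make one coefficient oscillate about $\sqrt{n/p}/\sigma$ times and confine the fit to a Gaussian polytope. An edge of the path then points in a nearly random direction, so only a $1/\sqrt p$ fraction of its length contributes to the oscillation. Each edge has relative length about $1/p$. Every oscillation therefore costs about $p^{3/2}$ pivots.

### 3.1 Wide Pieces and Slow Breakpoints

**Definition 3.2 (Wide pieces).** Let $\delta=c\sigma/n$ for a small constant $c$. A piece is *wide* if all its nonzero residuals have absolute value at least $\delta$.

**Lemma 3.3.** The number $W$ of wide pieces satisfies $\mathbb EW\ge\frac12\mathbb EN$.

**Lemma 3.4.** We have $\sum d\Delta/\Phi\le CL$, where the sum is over breakpoints.

**Proposition 3.5 (Few breakpoints are slow).** Let $T=\sum|u|/(d\,s)$, summed over breakpoints. There is an event $\mathcal G$ with $\Pr[\mathcal G^c]\le\binom n{p+1}^{-1}$, on which $\|Z\|\le C\sqrt n$, such that
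$$\mathbb E[T\,1_{\mathcal G}]\le Cp\sqrt n\,L^{3/2}/\sigma.$$

### 3.2 A Hard Instance

We build unperturbed data of norm at most a constant $C_3$ and add noise of size $\eta=C_3\sigma/\sqrt n$. Multiplying by $\sqrt n/C_3$ gives an instance of Definition 2.1.

Let $M$ be the constant of Fact A.3. We choose further constants in the order $C_1,C_0,C_2,C_3,C_4$ (large) and $c_0$ (small), and take the constant $C$ of Theorem 3.1 large in terms of them. Put $\varepsilon=C_4\eta\sqrt p$, and let $k$ be the largest integer with $k2^k\varepsilon\le c_0$. Set
$$\gamma=2^{-k},\quad m=\lfloor p/(8M)\rfloor,\quad q=p-m-k-1,\quad h=C_1\gamma/\sqrt q,\quad\alpha=1/C_0.$$
The hypotheses make $k$ and $p/k^3$ as large as we wish, and they give
$$2^k\ge\frac{c\sqrt{n/p}}{\sigma\log(n/\sigma)}.\tag{3}$$

Write $\beta=(v,w,\theta)$ with $v\in\mathbb R^m$, $w=(w_0,\dots,w_k)$ and $\theta\in\mathbb R^q$. Put $\vartheta=(w_k,\theta)$. Draw $A\in\mathbb R^{Mm\times m}$ and $R\in\mathbb R^{Mq\times(q+1)}$ with independent centered Gaussian entries of variances $1/m$ and $1/q$, respectively.

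We specify a data point by the inequality $b+\langle x_i,\beta\rangle\le y_i$, which says that it lies on or above the fit. There are three groups of *constraint points*.

- **Folding:** $b\pm w_{j-1}-w_j\le2^{-j}$ for $1\le j\le k$, and the *cap* $b+w_k\le2\gamma$.
- **Anchor:** $b\mathbf 1+Av\le0$.
- **Polytope:** $b\mathbf 1+R\vartheta\le h\mathbf 1$.

There are at most $2Mp$ constraint points, and at most $p/4$ of them are not polytope points.

Add a point $0$ with $\langle x_0,\beta\rangle=\alpha\sum_{j\ge1}2^{-j}w_j$ and $y_0=-C_2$. All remaining points, at least $n/2$ of them, are identical *fillers*. Let $n'$ be the number of polytope points and fillers together. Shift the features of all polytope points by one common vector $\eta g_*/\sqrt{n'}$, where $g_*$ is standard Gaussian. Give the fillers response $C_2/\sqrt m$, and choose their features so that $\langle\bar x,\beta\rangle=w_0/\sqrt m$. Now add the noise.

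For $t\in[1/4,7/8]$ and $n\tau=\alpha t\sqrt m$, consider the following program on the perturbed data:
$$\max\ \frac{n\tau\,(b+\langle\bar x,\beta\rangle)-(b+\langle x_0,\beta\rangle)}{\alpha}\quad\text{subject to the inequalities of the constraint points.}\tag{4}$$
Its multipliers $z\ge0$ satisfy
$$\alpha\sum_iz_i=n\tau-1,\qquad\alpha\sum_iz_i(x_i-\bar x)=\bar x-x_0.\tag{5}$$
Almost surely the data are in general position and every solution of (5) has at least $p$ nonzero entries. So each optimal face is a vertex or an edge. When the optimal sets are bounded, they form a continuous polygonal path as $t$ varies.

Let $\tilde g$ be the mean of the standard Gaussian feature noise over the polytope points and fillers. Let $\mathcal F$ be generated by $\tilde g$, $A$, and the feature noise of all other points. Then $\bar x$ is $\mathcal F$-measurable. The shift $g_*$ cancels the covariance $-1/n'$ created by conditioning on $\tilde g$. Hence, given $\mathcal F$, the polytope features are independent with law $N(\eta\tilde g,\Sigma)$. Here $\Sigma$ is diagonal, with entries $1/q+\eta^2$ on the coordinates of $\vartheta$ and $\eta^2$ elsewhere.

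**Definition 3.6 (Regular solutions).** An optimal solution of (4), with its multipliers, is *regular* if
$$|b|\le h,\qquad|\beta|\le C_0,\qquad|z|\le C_0,\qquad\gamma/C_0\le|\vartheta|\le C_0\gamma.$$
For $x\sim N(0,\Sigma)$, let $\|\beta'\|_\beta^2=\operatorname{Var}(\langle x,\beta'\rangle\mid\langle x,\beta\rangle)$. Integrating over the regular parts of all optimal edges, put
$$V=\int\big|\mathrm d(w_k/|\vartheta|)\big|,\qquad\ell=\frac1h\int\|\mathrm d\beta\|_\beta.$$
Let $N_{\rm reg}$ count the vertices that are regular endpoints of optimal edges.

**Lemma 3.7 (The path oscillates).** With probability at least $1/2$, both $|\tilde g|\le1$ and $V\ge c2^k$.

**Lemma 3.8 (The path is long).** $\mathbb E[\ell\mid\mathcal F]\ge c\sqrt p\ \mathbb E[V\mid\mathcal F]$.

**Lemma 3.9 (Edges are short).** If $|\tilde g|\le1$, then $\mathbb E[N_{\rm reg}\mid\mathcal F]\ge cp\ \mathbb E[\ell\mid\mathcal F]$.

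## 4 Conclusion

A small perturbation of the data gives the quantile regression process polynomial expected size in every dimension. When the dimension is proportional to the sample size, we have determined this size up to logarithms. The exact joint dependence on the three parameters for $n\gg p$ remains open. Our results also do not address penalized or kernel quantile regression.

## Appendix A: Borrowed Results

**Fact A.1 (Kac–Rice formula; see [1, Chapter 6]).** Let $Z$ be Gaussian, and let $\Psi(a,Z)\in\mathbb R^p$ be affine in each of $a\in\mathbb R^j$ and $Z$, where $j\ge p$. Suppose that $\Psi(a,Z)$ has a density $f_a$ for all $a$ in an open set $D$. Suppose also that $J=\det(\partial_a\Psi\,\partial_a\Psi^\top)^{1/2}$ is almost surely positive. Then, for measurable $H\ge0$,
$$\mathbb E\int_{\{a\in D:\Psi=0\}}H(a,Z)\,\mathrm d\mathcal H^{j-p}(a)=\int_Df_a(0)\,\mathbb E[HJ\mid\Psi(a,Z)=0]\,\mathrm da.$$
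This is the coarea formula on the manifold $\{(a,Z):\Psi=0\}$.

**Fact A.2 (see [16]).** A standard Gaussian $i\times j$ matrix has norm at most $\sqrt i+\sqrt j+t$ with probability at least $1-2e^{-ct^2}$.

**Fact A.3.** There is a constant integer $M\ge3$ with the following property. Let $A$ have $Mm$ rows, $m$ or $m+1$ columns, and independent $N(0,1/m)$ entries. With probability tending to one as $m\to\infty$, for all $v$ and $z$,
$$\|A\|\le C,\qquad|(Av)_+|\ge c|v|,\qquad|z|\le C\big(|z|_1/\sqrt m+|A^\top z|\big).$$

The first inequality is Fact A.2. For a fixed unit vector, $|(Av)_+|^2\ge M/4$ except with probability $e^{-cMm}$, so a $1/8$-net gives the second. For the third, $A^\top$ is a restricted isometry of order $cm$ [3]. Split $z$ into blocks of $cm$ coordinates in decreasing order of magnitude. The norms of all blocks after the first sum to at most $|z|_1/\sqrt{cm}$, and the restricted isometry then bounds the first.

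## Appendix B: Omitted Proofs

### B.1 Proof of Lemma 2.2

Almost surely every $\tilde X_I$ is invertible and no $p+2$ points lie on a hyperplane. For each $\tau$ the optimal set is a polytope whose vertices interpolate $p+1$ points. So the intervals of realized cells cover $(0,1)$.

For $i\in I$, the number $a_i'/n$ is a barycentric coordinate of $\bar x$ and is almost surely nonzero. In the interior of a cell's interval, all of $a_I$ is therefore fractional, and the optimum is unique.

Suppose a solution of (1) had fewer than $p$ fractional coordinates. Then $u=-Pa$ would lie in one of finitely many fixed subspaces of dimension at most $p$. Almost surely $X^\top$ is injective on each of them, so $u=0$. This is impossible, because $u_j\in\{\tau,\tau-1\}$ for $j\notin I$.

Thus no interval is a single point, and at an endpoint exactly one $i\in I$ is not fractional. All optimal hyperplanes there contain the other $p$ points of $I$, so only the two adjacent vertices are optimal. The difference $r^+-r$ of their residuals lies in the column space of $\tilde X$, and $\tilde X_I^\top a_I'=\tilde X^\top\mathbf 1$. Hence
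$$\mathbf 1^\top(r^+-r)=\langle a_I',(r^+-r)_I\rangle=a_i'r_i^+.$$
Since $\Phi'=\mathbf 1^\top r$ on each piece, the first two claims follow.

For $\tau\le1/n$, the constraint $a\le1$ follows from $\sum a_i=n\tau$. The dual feasible set then scales with $\tau$, so $\Phi$ is linear on $[0,1/n]$. The other end is symmetric. ∎

### B.2 Proof of the Upper Bound

**Proof of Lemma 3.3.** Fix $X$ and a cell $(I,K)$ whose interval has positive length. Decrease $y_j$ by $\delta$ on $K$ and increase it by $\delta$ outside $I\cup K$. If the cell was realized, it is now realized and wide.

This translation moves $g_y$ by at most $c/\sqrt n$. On $\{|g_y|\le C\sqrt n\}$ it reduces the density by a factor of at most $2$. Summing over cells gives
$$\mathbb EW\ge\tfrac12\mathbb E\big[(N+1)1_{|g_y|\le C\sqrt n}\big].$$
The excluded event has probability at most $2^{-n}$, and $N+1\le2^n$. ∎

**Proof of Lemma 3.4.** The function $\Phi$ is concave and nonnegative on $[0,1]$. Let $t\le1/4$. On $[t,2t]$ we have $\Phi\ge\Phi(t)/2$, and the total drop in slope is at most
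$$\Phi(t)/t+\Phi(2t)/(1-2t)\le2\Phi(t)/t.$$
So this interval contributes $O(1)$. The set $\{d\ge1/n\}$ is covered by $O(L)$ such intervals and their mirror images. ∎

**Proof of Proposition 3.5.**

*Step 1: the good event.* Let $\mathcal G$ be the intersection of three events.

- (a) $\|G\|\le C\sqrt n$.
- (b) $|G^\top u|\le C\sqrt{pL}\,|u|$ whenever $u$ is constant outside a set of at most $2p+1$ indices.
- (c) Let $(I,K)$ be any realized cell, with slope $\beta$. If $u$ is constant on $K$ and constant outside $I\cup K$, and $\xi\perp(-\beta,1)$, then $|u^\top G\xi|\le C\sqrt{pL}\,|u||\xi|$.

For (a) and (b), use Fact A.2 and a union bound over the index sets. For (c), fix $I$. Condition on its rows and on the components of the other rows of $G$ along $(-\beta,1)$. This determines $K$, while the orthogonal components remain independent standard Gaussians. Their normalized sums over $K$ and over the complement of $I\cup K$ are standard Gaussian vectors in dimension $p$. The rows in $I$ are covered by (b). A union bound over $I$, with $C$ large, gives the required bound on $\Pr[\mathcal G^c]$.

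*Step 2: two integral formulas.* Fix a cell $B=(I,K)$ and let $Q=[0,1]^I$. Extend each $a\in Q$ by ones on $K$ and zeros elsewhere, and set $\tau=\mathbf 1^\top a/n$ and $u=-Pa$. The equation in (1) becomes $X^\top u=0$. Let $f$ be the density of $Z$. For $u\ne0$, define a measure on data by
$$\mu_a(H)=\frac1{n|u|^p}\int_{X^\top u=0}\iint H(Z)\,\det(\tilde X_I)^2f(Z)\ \mathrm d(b,\beta)\,\mathrm dr\,\mathrm dX.$$
Here $y=b\mathbf 1+X\beta+r$, and $r$ vanishes on $I$, is negative on $K$ and is positive elsewhere. For $H=H(a,Z)\ge0$,
$$\int_Q\mu_a(H)\,\mathrm da=\mathbb E\Big[1_{B\text{ realized}}\int_{a_I(\tau)\in Q}H\,\mathrm d\tau\Big],\tag{6}$$
$$\int_{\partial Q}\mu_a(H)\,\mathrm dS(a)=\mathbb E\Big[1_{B\text{ realized}}\sum_{\tau:\,a_I(\tau)\in\partial Q}H/s\Big].\tag{7}$$
In (7), $s$ is the speed of the coordinate on the boundary, and only $\tau\in(0,1)$ is counted.

Both formulas are Fact A.1 for $\Psi=X^\top u$. The map $a\mapsto(\tau,X^\top u)$ has Jacobian $|\det\tilde X_I|/n$. By Cramer's rule, the restriction of $\Psi$ to a facet has Jacobian $s|\det\tilde X_I|/n$. The constraint $X^\top u=0$ contributes $|u|^{-p}$. The substitution for $y$ contributes the second determinant.

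*Step 3: moving inward.* Fix $a\in\partial Q$ with $d\ge1/n$, and fix $Z\in\mathcal G$ in the domain of $\mu_a$. Let $\psi$ equal $\frac12-a_i$ on $I$ and zero elsewhere. Put
$$\Lambda(Z)=\sqrt L+|g_y|_\infty,\qquad\epsilon_0=\frac{c\,\sigma|u|}{p\sqrt n\,\Lambda(Z)}\le\frac cp.$$
For $0\le\epsilon\le\epsilon_0$, let $a_\epsilon=a+\epsilon\psi$ and $u_\epsilon=u-\epsilon P\psi$. Then $|u_\epsilon-u|\le c|u|/p$. Define
$$\xi=\big(X^\top P\psi,\ \beta^\top X^\top P\psi\big),\qquad Z_\epsilon=Z+\frac{\epsilon\,u\,\xi^\top}{\langle u,u_\epsilon\rangle}.$$
The new data have the same $b,\beta,r$ and satisfy $X_\epsilon^\top u_\epsilon=0$. The map $X\mapsto X_\epsilon$ has Jacobian at least one, since its inverse is the orthogonal projection onto $u^\perp$. Also $|u_\epsilon|^{-p}\ge c|u|^{-p}$.

We next compare the Gaussian densities. Since $r^\top\psi=0$,
$$\xi=Z^\top P\psi+(0,\kappa),\qquad\kappa=(\mathbf 1^\top\psi)(\mathbf 1^\top r)/n.$$
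The first term has norm at most $C\sqrt{np}$. By (2),
$$|\kappa|\le\frac{Cp\sqrt n\,|u|}{nd}\le\frac{Cp\sqrt n}{\sqrt{nd}}.$$
In particular $|\xi|\le Cp\sqrt n$. We claim that
$$|u^\top G\xi|\le Cp\sqrt n\,\Lambda(Z)\,|u|.\tag{8}$$
If $nd\ge p$, then $|\xi|\le C\sqrt{np}$, and (c) applies because $\xi\perp(-\beta,1)$. If $nd<p$, then fewer than $p$ points lie on one of the two sides of the hyperplane. So (b) handles the term $Z^\top P\psi$, and the remaining term is at most $|g_y|_\infty\cdot2nd\cdot|\kappa|$. This proves (8).

Write $Z_\epsilon=Z^\circ+\sigma G_\epsilon$. By (8) and the choice of $\epsilon_0$, both $\|G_\epsilon-G\|_F$ and $|\langle G,G_\epsilon-G\rangle|$ are at most $1/2$. Hence $f(Z_\epsilon)\ge cf(Z)$ and $\Lambda(Z_\epsilon)\ge\Lambda(Z)/2$.

It remains to compare the determinants. The update has rank one, so
$$\det\tilde X_{\epsilon,I}=\det\tilde X_I\cdot\frac{\lambda(\epsilon)}{\langle u,u_\epsilon\rangle}$$
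for an affine function $\lambda$ with $\lambda(0)=|u|^2$. Whatever its slope, the average of $\lambda^2$ over $[0,\epsilon_0]$ is at least $\lambda(0)^2/4$. Integrating over $\epsilon$ and $Z$ therefore gives
$$\int_0^{c/p}\mu_{a_\epsilon}(\Lambda)\,\mathrm d\epsilon\ \ge\ \frac{\sigma|u|}{Cp\sqrt n}\,\mu_a(1_{\mathcal G}).\tag{9}$$

*Step 4: summing.* The map $(a,\epsilon)\mapsto a_\epsilon$ on $\partial Q\times[0,c/p]$ is injective. Its Jacobian is $\frac12(1-\epsilon)^p\ge\frac14$, and it changes $\tau$ by at most $1/(2n)$. Divide (9) by $d$, integrate over the part of $\partial Q$ with $d\ge1/n$, and sum over cells. Almost every $\tau$ lies in the interval of exactly one realized cell. So (6) and (7) give
$$\mathbb E[T1_{\mathcal G}]\le\frac{Cp\sqrt n}\sigma\,\mathbb E[\Lambda]\int_{d\ge1/(2n)}\frac{\mathrm d\tau}{d(\tau)}\le\frac{Cp\sqrt n\,L^{3/2}}\sigma.\qquad∎$$

**Putting things together.** At a breakpoint followed by a wide piece, Lemma 2.2 and (2) give
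$$\frac{d\,s}{|u|}\le\frac{|y|}\delta\cdot\frac{d\Delta}\Phi.$$
There are at least $W-1$ such breakpoints. By Cauchy–Schwarz and Lemma 3.4, $W\le1+\sqrt{CT|y|L/\delta}$. On $\mathcal G$ we have $|y|\le C\sqrt n$, and $\mathcal G^c$ contributes at most one to $\mathbb EW$. Hence
$$\mathbb EN\le2\,\mathbb EW\le4+C\sqrt{\frac{p\sqrt n\,L^{3/2}}\sigma\cdot\frac{n^{3/2}L}\sigma}\le\frac{Cn\sqrt p\,L^{5/4}}\sigma.\qquad∎$$

### B.3 Proof of the Lower Bound

**Proof of Lemma 3.7.** Let $R'$ be $R$ without its $w_k$ column. With probability at least $1/2$, all of the following hold.

- $|\tilde g|\le1$, and $A,R,R'$ satisfy Fact A.3.
- The perturbation of the constraint points, including the shift, has operator norm at most $\varepsilon$. The perturbation of the objective has norm at most $\varepsilon$ for all $t$.
- The point $b=-1/\sqrt m$, $\beta=0$ is feasible. This uses $\eta\sqrt m\le C/\log n$.

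Thus the listed inequalities hold up to an error vector $e$ with $|e|\le\varepsilon(1+|\beta|)$. The unperturbed objective is
$$(t\sqrt m-1/\alpha)\,b+tw_0-\sum_{j\ge1}2^{-j}w_j.$$
The stationarity equations in $\beta$ hold up to an error of norm at most $\phi:=\varepsilon(1+|z|)$. Below, the constants $C$ depend only on $M$ and $C_1$. We use freely that $k\varepsilon\le c_0\gamma$ and that $p/k^3$ is large.

*Step 1: the solution is bounded.* Let $b_-=\max(-b,0)$. At any feasible point, Fact A.3 gives
$$|v|\le C(\sqrt m\,b_-+|e|),\qquad|\vartheta|\le C\big(\sqrt q\,(h-b)_++|e|\big).$$
The folding inequalities give $|w_j|\le2^{1-j}+(k+1)(b_-+|e|)$. Absorbing the error terms yields $|\beta|\le C(1+\sqrt p\,b_-)$.

If $b>0$, the anchor inequalities give $b\sqrt{Mm}\le|e|+\|A\||v|\le C\varepsilon$, so $b\le h/2$. If $b<0$, the objective is at most $C-\sqrt m\,b_-/8$. The feasible point above has value at least $-1$. So optima exist, and they satisfy $|\beta|\le C$ and $|e|\le C\varepsilon$.

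*Step 2: the polytope multipliers are small.* Split $z=(z^F,z^A,z^R)$ by group, and put $h'=h-b$. Then $h'\ge\max(h/2,|b|)$, $|\theta|\le C\sqrt q\,h'$ and $|w_k|\le3\gamma+h'$. Stationarity in $\theta$ gives $|R'^\top z^R|\le\phi$. Complementary slackness and Fact A.3 now give
$$h'|z^R|_1\le C\sqrt q\,h'\phi+C'(\gamma+h')|z^R|,\qquad|z^R|\le C'\big(|z^R|_1/\sqrt q+\phi\big),$$
where $C'$ depends only on $M$. We have $(\gamma+h')/\sqrt q\le(2/C_1+q^{-1/2})h'$. For large $C_1$ it follows that $|z^R|_1\le C\sqrt q\,\phi$ and $|z^R|\le C\phi$.

Also $|z^A|_1\le\sqrt m$ by (5), and $|A^\top z^A|\le\phi$. So Fact A.3 gives $|z^A|\le C(1+\phi)$.

*Step 3: every layer folds.* Let $z_j^\pm$ be the two multipliers of layer $j$. Put $\mu_j=z_j^++z_j^-$ and $\nu_{j-1}=z_j^+-z_j^-$, and let $\nu_k$ be the multiplier of the cap. Then
$$\nu_0=t+O(\phi),\qquad\mu_j=2^{-j}+\nu_j+O(\phi),\qquad|\nu_{j-1}|\le\mu_j.\tag{10}$$
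If $|w_{j-1}|>C\varepsilon$, only one inequality of layer $j$ can be tight, so $\nu_{j-1}=\operatorname{sign}(w_{j-1})\mu_j$.

We claim that $\nu_k\le Ck\phi$. Otherwise the cap is tight. Downward induction then shows, for $j=k,\dots,1$, that
$$w_j\ge2^{-j}+\gamma+b_--C(k-j+1)\varepsilon,\qquad\mu_j\ge2^{1-j}-\gamma+\nu_k-C(k-j+1)\phi>0.$$
Indeed, $\mu_j>0$ makes layer $j$ tight, which gives the next bound for $|w_{j-1}|$. For $j\ge2$, feasibility of layer $j-1$ gives $w_{j-1}\ge-2^{1-j}-b_--C\varepsilon$. So $w_{j-1}$ is positive and $\nu_{j-1}=\mu_j$, which continues the induction. At the end,
$$|\nu_0|=\mu_1\ge1-\gamma+\nu_k-Ck\phi.$$
This contradicts (10), since $t\le7/8$, and proves the claim.

Now (10) gives $\mu_j\le2^{1-j}-\gamma+Ck\phi$ for all $j$, and consequently $\mu_j\ge\gamma-Ck\phi$. With Step 2 we obtain $|z|\le C+Ck^{3/2}\phi$. Hence $|z|\le C$ and $\phi\le C\varepsilon$. In particular, every $\mu_j$ is positive.

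*Step 4: regularity.* By (5) and these bounds, $|z^A|_1\ge\sqrt m/8$. Complementary slackness for the anchor points gives
$$|b|\,|z^A|_1\le\phi|v|+|z^A||e|\le C\varepsilon.$$
So $|b|\le C\varepsilon/\sqrt m\le h/2$, and $|\vartheta|\le C\gamma$. At least $3p/4$ polytope inequalities are tight at every optimum. Hence $\sqrt{3p/4}\cdot h/2\le C|\vartheta|+|e|$, which gives $|\vartheta|\ge c\gamma$. All optima are therefore regular if $C_0$ is large. Since every layer is tight,
$$w_j=|w_{j-1}|-2^{-j}+O(\varepsilon)\qquad(1\le j\le k).\tag{11}$$

*Step 5: oscillation.* At $t=1/4$ we have $w_1\le C\varepsilon$. Otherwise $\nu_1\ge0$ and $|w_0|\ge1/3$, so $|\nu_0|=\mu_1\ge1/2-C\varepsilon$, contradicting (10).

At $t=7/8$, (10) gives $\nu_1\ge3/8-C\varepsilon$ and $\nu_2\ge1/8-C\varepsilon$. Thus $w_1,w_2\ge-C\varepsilon$, and (11) gives $w_1\ge1/4-C\varepsilon$.

So $w_1$ crosses $[1/16,3/16]$ along the continuous path. Without errors, (11) makes $w_k$ a sawtooth function of $w_1$ that alternates between $\gamma$ and $-\gamma$ at the multiples of $2\gamma$. The errors change $w_k$ by at most $Ck\varepsilon\le\gamma/2$. Therefore $w_k/|\vartheta|$ alternates at least $c2^k$ times between values above $c$ and below $-c$. ∎

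**Proof of Lemma 3.8.** Condition on $\mathcal F$ and fix the set $E$ of $p$ constraints defining an edge. Let $\omega=(b',\beta')$ be the cofactor vector of the $p\times(p+1)$ matrix $\tilde X_E$. It points along the edge.

The two integrands are $F_\ell(\omega)=\|\beta'\|_\beta/h$ and $F_V(\omega)=|D(\omega)|$, where $D$ is the derivative of $w_k/|\vartheta|$ at $\beta$. Let $\vartheta'_\perp$ be the component of $\vartheta'$ orthogonal to $\vartheta$. Then $\|\beta'\|_\beta\ge|\vartheta'_\perp|/\sqrt q$ and $|D(\omega)|\le|\vartheta'_\perp|/|\vartheta|$. So $F_V\le CF_\ell$ at regular points.

Apply the coarea formula to the equation $y_E=b\mathbf 1+X_E\beta$. Then apply Fact A.1 to the second equation of (5), in the unknown $z\in(0,\infty)^E$. For either integrand $F$, the expected contribution of $E$ is
$$\iint\pi(b,\beta,z)\ \mathbb E\Big[\,|\langle(1,\bar x),\omega\rangle|\ F(\omega)\ f_E(b\mathbf 1+X_E\beta)\ \Big|\ X_E^\top z\Big]\,\mathrm d(b,\beta)\,\mathrm dz.$$
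Here $f_E$ is the density of $y_E$, and $X_E^\top z$ is fixed at the value required by (5). The first factor in the expectation is the Jacobian $|\det(x_i-\bar x)_{i\in E}|$. The weight $\pi\ge0$ does not depend on $F$. It is the product of the density of $X_E^\top z$, the probability that the other constraints hold, and the indicators of regularity and of $t\in[1/4,7/8]$.

It suffices to compare the two expectations for fixed $b,\beta,z$. Let $Y$ be the feature matrix of the polytope points in $E$, which has at least $3p/4$ rows. Condition also on $Y\beta$, which fixes the factor $f_E$.

Choose $j\ge p/2$ orthonormal vectors $o_1,\dots,o_j$ orthogonal to $\mathbf 1$, $z^R$ and $Y\beta$. The rows $o_i^\top Y$ are independent centered Gaussian functionals with variance form $\|\cdot\|_\beta^2$, and they have zero intercept entry. They are independent of the combinations of rows along an orthonormal completion of the $o_i$. Condition on those combinations too. This orthogonal change of rows affects $\omega$ only by a sign.

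Let $S$ be the common kernel of the $p-j$ rows that are now fixed. If $\dim S>j+1$, then $\omega=0$. If $F_\ell$ vanishes on a nonzero vector of $S$, then $\omega$ is a multiple of that vector. In both cases the two expectations vanish.

Otherwise $F_\ell$ is a Euclidean norm on the $(j+1)$-dimensional space $S$. In this norm, $\omega$ is a fixed multiple of the cross product of $j$ standard Gaussian vectors. Its direction $U$ is uniform and independent of its length. For any linear functionals $\lambda,D$ on $S$,
$$\mathbb E|\lambda(U)D(U)|\le\frac{\|\lambda\|\|D\|}{j+1},\qquad\mathbb E|\lambda(U)|\ge\frac{c\|\lambda\|}{\sqrt{j+1}}.$$
Take $\lambda=\langle(1,\bar x),\cdot\rangle$ and use $\|D\|\le C$. The expectation for $F_\ell$ is then at least $c\sqrt p$ times the one for $F_V$. Summing over $E$ proves the lemma. ∎

**Proof of Lemma 3.9.** Condition on $\mathcal F$, fix $E$, and condition on its data. Suppose (5) has a positive solution on $E$ with $t\in[1/4,7/8]$. Parametrize the line on which $E$ is tight by $(b(\zeta),\beta(\zeta))$. Let $\mathcal R$ be the set of $\zeta$ where the inequalities of Definition 3.6 hold.

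At least $q$ polytope points $i$ lie outside $E$. Their slacks $r_i(\zeta)=y_i-b(\zeta)-\langle x_i,\beta(\zeta)\rangle$ are independent affine Gaussian functions. On $\mathcal R$, each slack has mean $O(h)$ and standard deviation $\Theta(h)$, because $\eta\le h$ and $|\vartheta|=\Theta(\gamma)$. Its density at zero is thus at least $c/h$. Conditioned on $r_i(\zeta)=0$, its derivative is Gaussian with variance at least $\|\beta'\|_\beta^2$.

A zero of $r_i$ at which all other constraints hold is an endpoint of the optimal edge. By Fact A.1 in one dimension, the probability of such a zero in $\mathcal R$ is at least
$$\frac ch\int_{\mathcal R}\|\beta'\|_{\beta(\zeta)}\ \Pr[\text{all constraints hold at }\zeta]\ \mathrm d\zeta.$$
This is $c$ times the expected contribution of $E$ to $\ell$. Sum over $i$ and $E$. Each vertex is an endpoint of at most two optimal edges, so the lemma follows. ∎

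**Putting things together.** Lemmas 3.7–3.9 give $\mathbb EN_{\rm reg}\ge cp^{3/2}2^k$. It remains to return from (4) to quantile regression.

Let $n_f$ be the number of fillers, and let $\bar g_f$ be the mean of their standard Gaussian noise vectors. Let $g_0$ be the standard Gaussian noise vector of point $0$. Let $\mathcal E$ be the event that
$$\|A\|,\ \|R\|\le C\qquad\text{and}\qquad|g_*|,\ |g_0|,\ \sqrt{n_f}\,|\bar g_f|\le C\sqrt p.$$
For a large constant, $\Pr[\mathcal E^c]\le2^{-2Mp}$. Since $N_{\rm reg}\le2^{2Mp}$, restricting to $\mathcal E$ costs at most one in expectation.

On $\mathcal E$, the unperturbed filler features have norm $O(1/\sqrt m)$. Fix a regular vertex. For large $C_2$, point $0$ lies strictly below its hyperplane. Each filler has residual at least $1/\sqrt m$, apart from the contribution of its own noise minus $\bar g_f$.

These centered noise vectors are independent of the program (4) and of $\mathcal E$. Their contributions are Gaussian with standard deviation at most $C\eta\le C/(\sqrt m\log n)$. By a union bound, all fillers lie above the hyperplane with conditional probability at least $1/2$.

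In that case set $a_0=1$, $a_i=\alpha z_i\le1$ on the constraint points, and $a_i=0$ on the fillers. By (5), this vector satisfies (1), so the vertex is an optimal quantile regression fit. Lemma 2.2 now gives
$$\mathbb E[(N+1)1_{\mathcal E}]\ge\tfrac12(\mathbb EN_{\rm reg}-1)\ge cp^{3/2}2^k.$$

By averaging, some choice of $A,R,g_*$ satisfying the bounds in $\mathcal E$ has $\mathbb EN\ge cp^{3/2}2^k$ over the noise alone. Translate the data so that the unperturbed fillers sit at the origin, which does not change $N$. The unperturbed matrix now has $O(p)$ nonzero rows. They formed a matrix of norm $O(1)$ before the translation, and each has moved by $O(1/\sqrt m)$. Its norm is therefore at most a constant $C_3$. Rescaling and applying (3) gives
$$\mathcal N(n,p,\sigma)\ge c\,\frac{p\sqrt n}{\sigma\log(n/\sigma)},$$
which completes the proof of Theorem 3.1. ∎
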